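# On Minimax Instrumental Variable Estimation from Fused Samples of Unequal Size with a Known Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider estimating an average treatment effect with a binary instrument when $N$ records contain the outcome, $n$ other records contain the treatment, and all contain the instrument and $d$ covariates. We assume a bounded outcome and known instrument–covariate densities that are bounded above and below. The first stage is $\alpha$-Hölder and bounded below by a positive constant, and the conditional treatment effect is $\beta$-Hölder, with $0<\alpha\le\beta$. We prove a minimax lower bound for all $N$ and $n$. We attain it up to logarithmic factors when $\beta\le1$, when $d\le2$, or when $N$ exceeds a fixed power of $n$.

With samples of comparable size, root-$n$ estimation requires $\alpha+\beta\ge d/2$. Extra outcome records relax this requirement, although they contain no treatment data. With enough of them, the root-$n$ rate is attainable if $\beta+(L-1)\alpha>dL/(2L+2)$ for every integer $L\ge1$. If one of these inequalities is strictly reversed, no number of them suffices. When $\beta\le1$ or $d\le2$, we also find the critical power of $n$ for the outcome sample size, and show that records beyond $n^2$ never improve the exponent of the rate.

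## 1 Introduction

Two-sample instrumental variable methods combine a data set that records the outcome with another that records the treatment. They were developed for linear models (Angrist and Krueger, 1992; Inoue and Solon, 2010; Kasenally et al., 2026), and have been extended to nonlinear nuisance models and heterogeneous populations (Graham et al., 2016; Zhao et al., 2019; Shu and Tan, 2020). Building on Wang and Tchetgen Tchetgen (2018), Sun and Miao (2018) identified the average treatment effect from such data without assuming a constant effect. They derived the efficiency bound and a multiply robust estimator. They also observed that machine learning estimates of the nuisance functions give root-$n$ inference if they converge fast enough.

This leaves open how well any method can do when the nuisance functions are hard to estimate. Under data fusion the question involves two sample sizes. The theory of Sun and Miao keeps their ratio bounded, yet the two sources can differ greatly in size. Their housing application has 116,901 outcome records and 10,382 treatment records. Once the outcome sample is much the larger, the efficiency bound suggests that enlarging it further achieves little.

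We show that enlarging it can change the rate of convergence. The effect of the instrument on the outcome is the product of the conditional treatment effect and the first stage. If the treatment effect is the smoother factor, the fine structure of this product reveals the fine structure of the first stage. Outcome records therefore help with a function that they never measure. The help weakens where the treatment effect is small, and this sets a limit on what they can achieve.

We quantify both effects for a known design, a bounded outcome, and a uniformly positive first stage whose Hölder exponent $\alpha$ is at most the exponent $\beta$ of the treatment effect. Theorem 1 is a lower bound for every pair of sample sizes. Theorem 2 matches it up to logarithmic factors if $\beta\le1$, if $d\le2$, or if the outcome sample exceeds a fixed power of the treatment sample. Two consequences follow.

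- In every dimension, we obtain the boundary of the smoothness region in which enough outcome records permit root-$n$ estimation. It is a polygonal line with infinitely many sides. The required total smoothness $\alpha+\beta$ can fall from $d/2$ to $d/3$, and no further.
- For $\beta\le1$ or $d\le2$, we obtain the power of $n$ at which the outcome sample becomes large enough. It is always below two, and two is the best uniform bound.

Proofs are in the Appendix.

## 2 Model

We observe $N\ge2$ independent copies of $(Y,Z,X)$ from a primary population ($R=1$). Independently, we observe $n\ge2$ independent copies of $(D,Z,X)$ from an auxiliary population ($R=0$). The treatment $D$ and instrument $Z$ are binary, $X\in[0,1]^d$, and $|Y|\le1$. The potential outcomes satisfy $Y=Y_D$, and the target is $\Delta=E(Y_1-Y_0\mid R=1)$.

### 2.1 Identification

Let $U$ denote the unmeasured confounders. We use the identifying conditions of Sun and Miao (2018).

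**Assumption 1 (Valid instrument and orthogonality).** In the primary population, $Z\perp U\mid X$, $Y\perp Z\mid D,X,U$, and $Y_t\perp D\mid X,U$ for $t=0,1$. Write $E(D\mid Z,X,U)=g_0+g_1Z$ and $E(Y\mid D,X,U)=h_0+h_1D$, with coefficients depending on $(X,U)$. Then $\operatorname{cov}(g_1,h_1\mid X)=0$.

**Assumption 2 (Common propensity score).** The function $\tau(z,x)=\operatorname{pr}(D=1\mid Z=z,X=x,R)$ does not depend on $R$.

Define the first stage, the reduced form and the conditional effect by

$$
\begin{aligned}
\delta(x)&=\tau(1,x)-\tau(0,x),\\
m(x)&=E(Y\mid Z=1,X=x,R=1)-E(Y\mid Z=0,X=x,R=1),\\
H(x)&=E(Y_1-Y_0\mid X=x,R=1).
\end{aligned}
$$

Let $F$ be the law of $X$ in the primary population. Assumption 1 gives $m=E(g_1h_1\mid X,R=1)$, and hence

$$
m=H\delta,\qquad \Delta=\int \frac m\delta\,dF. \tag{1}
$$

### 2.2 Design and smoothness

**Assumption 3 (Known design).** The densities $f_1(z,x)$ and $f_0(z,x)$ of $(Z,X)$ in the primary and auxiliary populations are known. They take values in $[c_f,1/c_f]$ for some $c_f>0$.

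The two densities may differ and need not be smooth. Let $f$ be the density of $F$, and put

$$
Y^*=\frac{(2Z-1)Yf(X)}{f_1(Z,X)},\qquad D^*=\frac{(2Z-1)Df(X)}{f_0(Z,X)}.
$$

These variables are bounded. For every bounded function $g$,

$$
E\{Y^*g(X)\mid R=1\}=\int gm\,dF,\qquad E\{D^*g(X)\mid R=0\}=\int g\delta\,dF. \tag{2}
$$

Let $\|g\|_s$ be the Hölder norm of order $s$. It is the maximum of the supremum norms of the derivatives up to order $\lceil s\rceil-1$ and the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest of these derivatives.

**Assumption 4 (Smoothness and instrument strength).** For known constants $0<\alpha\le\beta$, $B\ge1$ and $0<\kappa\le1/4$, we have $\|\delta\|_\alpha\le B$, $\|H\|_\beta\le B$ and $\delta\ge\kappa$.

Fix a design satisfying Assumption 3. The minimax risk is

$$
\mathcal R(N,n)=\inf_{\hat\Delta}\ \sup\ \{E(\hat\Delta-\Delta)^2\}^{1/2},
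$$

where the supremum is over laws with that design satisfying Assumptions 1, 2 and 4. Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $(d,\alpha,\beta,B,\kappa,c_f)$ but not on the sample sizes.

## 3 Minimax estimation

Put $a=\alpha/d$, $b=\beta/d$ and $s_L=b+La$. For integers $L\ge1$, define

$$
\begin{aligned}
K_{1,L}&=(Nn^{L})^{1/(L+2s_L)},\\
K_{2,L}&=(Nn^{L+1})^{1/(L+1-a/b+2s_L)},\\
K_{3,L}&=n^{(L+1)/\{L+2(L+1)a\}},
\end{aligned}
\qquad\qquad
r_{j,L}=K_{j,L}^{-s_L},\qquad r=\max_{j,L}r_{j,L}. \tag{3}
$$

The third family does not involve $N$. Its largest member is $n^{-\gamma_\infty}$, where

$$
\gamma_\infty=\min_{L\ge1}\frac{(L+1)(b+La)}{L+2(L+1)a}. \tag{4}
$$

### 3.1 Lower bound

All three families come from one construction. The reduced form has amplitude $h$ and a random sign on each of $l$ coarse cells. The first stage oscillates on $k$ finer cells. The two hypotheses differ only in how the $J$th and higher moments of these oscillations are associated with the sign. Telling them apart requires information from both samples, and the two amounts of information multiply.

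**Lemma 1.** Suppose Assumptions 1–4 hold. Let $J\ge1$ be an integer, let $1\le l\le k$, and let $0<h\le\min(l^{-b},k^{a-b})$. If

$$
\min(1,Nh^2/l)\;k\,(nk^{-1-2a})^J\le1, \tag{5}
$$

then $\mathcal R(N,n)\gtrsim hk^{-Ja}$, with a constant that may also depend on $J$.

**Theorem 1.** Under Assumptions 1–4, for every $d$, $N$ and $n$,

$$
\mathcal R(N,n)\gtrsim N^{-1/2}+n^{-1/2}+r.
$$

**Remark 1.** The laws used in the proof have a binary outcome, no unmeasured confounding, and constant $\tau(0,x)$ and $E(Y\mid Z=0,X=x,R=1)$. The bound therefore holds even if these facts are known. It also holds in any larger model in which the design is unknown.

### 3.2 Upper bound

We expand (1) into products of local averages of $m$ and $\delta$ at many resolutions. Each product has an unbiased estimator built from independent folds of the data. We use that estimator when a bound on its standard deviation is smaller than a bound on the product itself, and otherwise omit the product.

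Two features of the expansion determine the rate. First, $m$ enters through antisymmetric combinations of $m$ and $\delta$, whose size reflects the smoothness of $H$. Second, where $H$ is detectably nonzero, increments of $\delta$ are partly replaced by increments of $m$, so that they are estimated from the outcome sample.

**Theorem 2.** Under Assumptions 1–4, there are constants $C$ and $\rho_0\ge2$ such that

$$
\mathcal R(N,n)\lesssim N^{-1/2}+n^{-1/2}+r(\log n)^C
$$

in each of the following cases: (i) $\beta\le1$; (ii) $d\le2$; (iii) $N\ge n^{\rho_0}$. In case (iii), $r$ may be replaced by $n^{-\gamma_\infty}$.

The next lemma connects the expansion to (3). In each minimum, the first entry bounds the size of a product and the second is a component of its standard deviation. For $h>0$, write

$$
e_h(p)=\min(p^{-a},\,p^{-b}/h).
$$

**Lemma 2.** Let $0<a\le b$, $L\ge1$ and $1\le p_1,\ldots,p_L\le k$.

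(a) We have
$$
\min\Big\{k^{-b}\prod_jp_j^{-a},\ \Big(\frac1N\prod_j\frac{p_j}n\Big)^{1/2}\Big\}\le r.
$$

(b) If $k^{1-a/b}\le l\le k$, then
$$
\min\Big\{l^{-b}k^{-a}\prod_jp_j^{-a},\ \Big(\frac l{Nn}\prod_j\frac{p_j}n\Big)^{1/2}\Big\}\le r.
$$

(c) There is $\zeta\in(0,1/2]$, depending only on $b$, such that, with $\gamma=\min(\gamma_\infty,1/2+\zeta)$, for all real $n'\ge1$ and $h>0$,
$$
\min\Big\{h\,e_h(k)\prod_je_h(p_j),\ \Big(\frac{h^2}{n'}\prod_j\frac{p_j}{n'}\Big)^{1/2}\Big\}\le\max(1,h)\,(n')^{-\gamma}.
$$

### 3.3 The value of outcome records

Let $\gamma_0=\min(1/2,\gamma_\infty)$ and

$$
b_*(a)=\max_{L\ge1}\Big\{\frac L{2L+2}-(L-1)a\Big\}.
$$

**Corollary 1.** Suppose Assumptions 1–4 hold, in any dimension.

(a) For every $N$, $\mathcal R(N,n)\gtrsim n^{-\gamma_0}$. For $N\ge n^{\rho_0}$, $\mathcal R(N,n)\lesssim n^{-\gamma_0}(\log n)^C$.

(b) If $b<b_*(a)$, then $\gamma_0<1/2$, so no number of outcome records permits root-$n$ estimation.

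(c) If $b>b_*(a)$ and $N\ge n^{\rho_0}$, then $\mathcal R(N,n)\asymp n^{-1/2}$.

The condition $b>b_*(a)$ is the system

$$
\beta>\frac d4,\qquad \beta+\alpha>\frac d3,\qquad \beta+2\alpha>\frac{3d}8,\qquad \beta+3\alpha>\frac{2d}5,\qquad\ldots
$$

None of these inequalities is redundant. The boundary has vertices

$$
(a_L,b_L)=\Big(\frac1{2(L+1)(L+2)},\ \frac{L^2+L+1}{2(L+1)(L+2)}\Big),\qquad L\ge1, \tag{6}
$$

which accumulate at $(0,1/2)$. To describe how many outcome records are needed, put

$$
\rho_*=\max_{L\ge1}\Big\{\frac{\max(L+2s_L,\ L+1-a/b)}{2s_L}-L\Big\}.
$$

**Corollary 2.** Suppose Assumptions 1–4 hold, and that $\beta\le1$ or $d\le2$.

(a) Let $b>b_*(a)$ and $N=\lceil n^\rho\rceil$ with $\rho\ge1$ fixed. If $\rho>\rho_*$, then $\mathcal R(N,n)\asymp n^{-1/2}$, with constants that may depend on $\rho$. If $\rho<\rho_*$, then $n^{1/2}\mathcal R(N,n)\to\infty$. Moreover, $\rho_*>1$ if and only if $\alpha+\beta<d/2$.

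(b) If $b>b_*(a)$, then $\rho_*<2$. For $d\le2$, the supremum of $\rho_*$ over such $(\alpha,\beta)$ equals $2$.

(c) Corollary 1 holds with $\rho_0=2$.

## 4 Comparison with existing results

Under the sampling model of Sun and Miao (2018), the two samples have comparable size. When $N\asymp n$,

$$
r_{1,1}\asymp n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}.
$$

This is the rate in the lower bound of Robins et al. (2009) for a mean with missing data. Thus, if $\alpha+\beta<d/2$, no choice of learners makes a debiased estimator (Chernozhukov et al., 2018) uniformly root-$n$ consistent over our class with comparable samples. This holds even when the instrument and data source propensity scores are known.

When $\alpha=\beta$, the term $r_{3,1}=n^{-4\alpha/(d+4\alpha)}$ is the classical rate for smooth integral functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). In those problems the quadratic term of the functional decides whether root-$n$ estimation is possible. In Corollary 1, the $L$th side of the boundary comes from the term of degree $L+1$ in the first stage. Every degree from two upwards is therefore decisive for some smoothness.

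Berrett and Samworth (2023) study efficient estimation of two-sample integral functionals of densities. Kennedy et al. (2024) obtain minimax rates for a conditional effect that is smoother than the nuisance functions. In (1), the first stage acts like an unknown design density multiplying a regression function. The influence of such a density on attainable rates is studied in one-sample problems by Robins et al. (2008, 2017), Aronow and Lopatto (2026) and Hou and Li (2026). We know of no published minimax rate for (1) over these classes with unequal sample sizes.

Several of our tools are established. Moment-matching priors are used for functional estimation by Lepski et al. (1999) and Wu and Yang (2016), the latter with Poisson sampling. Truncating polynomial terms according to the resolutions of their factors goes back to Kerkyacharian and Picard (1996), and is central to higher-order influence functions (Robins et al., 2008, 2017). The steps specific to this problem are the coupling of two scales across the two samples in Lemma 1, and the use of the reduced form to estimate increments of the first stage.

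## 5 Illustration

Table 1 evaluates the theorems for $d=1$, $\beta=0.3$ and $N=\lceil n^\rho\rceil$. Each entry under a value of $\rho$ is the number $t$ for which $\mathcal R(N,n)=n^{-t+o(1)}$.

**Table 1.** Minimax exponents, rounded to three decimals.

| $\alpha$ | $\rho=1$ | $\rho=1.25$ | $\rho=1.5$ | $\rho\ge2$ | Root-$n$ threshold for $\rho$ |
|---|---|---|---|---|---|
| 0.10 | 0.444 | 0.500 | 0.500 | 0.500 | $5/4$ |
| 0.05 | 0.412 | 0.449 | 0.484 | 0.500 | $34/21$ |
| 0.02 | 0.373 | 0.400 | 0.423 | 0.452 | none |

The threshold comes from $r_{1,1}$ in the first row and from $r_{2,1}$ in the second. In the third row, $r_{3,4}$ prevents root-$n$ estimation for every $N$. All three families in (3) are therefore needed.

## 6 Discussion

The efficiency bound measures how the outcome sample reduces first-order variance. Our results show that this sample can also reduce the higher-order error caused by a rough first stage, long after its contribution to the variance has become negligible.

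The upper bounds require the design and the smoothness to be known, and the estimators are constructed to establish rates rather than for routine use. We have not determined the logarithmic factors, so exact root-$n$ estimability on the boundaries $b=b_*(a)$ and $\rho=\rho_*$ remains open. When $d\ge3$, $\beta>1$ and $N<n^{\rho_0}$, Theorem 1 holds but we have not proved that it is sharp. The case $\alpha>\beta$ is not treated.

## Appendix

### Proof of Lemma 1

**Step 1: a causal submodel.** Take functions with $1/2\le\delta\le3/5$ and $|m|\le1/4$, and put $H=m/\delta$. Let $U$ be degenerate, and let $\tau(z,x)=1/4+z\delta(x)$ in both populations. Let the potential outcomes be binary and independent of $(Z,D)$ given $X$, with

$$
E(Y_t\mid X)=1/2+H(X)(t-1/4).
$$

Assumptions 1 and 2 hold, and $\operatorname{pr}(Y=1\mid Z,X,R=1)=1/2+Zm(X)$. The primary sample thus depends only on $m$, and the auxiliary sample only on $\delta$.

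Compare the constant pair $(m,\delta)=(1/8,1/2)$ with $(1/8+cN^{-1/2},1/2)$ and with $(1/8,1/2+cn^{-1/2})$, for small $c$. Le Cam's two-point bound gives

$$
\mathcal R(N,n)\gtrsim N^{-1/2}+n^{-1/2}. \tag{7}
$$

If $nk^{-1-2a}>1$, then (5) forces $Nh^2\le1$, and the lemma follows from (7). We may therefore assume $k^{1+2a}\ge n$.

**Step 2: the priors.** Fix a smooth function $0\le\phi\le1$ that is positive in the open unit cube and zero elsewhere. Write $\phi_Q$ for its affine rescaling to a cube $Q$.

Divide $[0,1]^d$ into $\lceil l^{1/d}\rceil^d$ equal coarse cubes $C$. In each, choose two subcubes $C^+$ and $C^-$ of half the side length, with disjoint interiors. Divide each $C^+$ into $\lceil(k/l)^{1/d}\rceil^d$ equal fine cubes $Q$. Coarse and fine cubes have volumes of order $1/l$ and $1/k$, respectively.

Let $\eta_+$ put mass $1/2$ at zero and additional mass $2^{-J}\binom Ji$ at $i/J$ for each even $i\in\{0,\ldots,J\}$. Define $\eta_-$ in the same way with odd $i$. These probability measures have equal moments of orders below $J$. For $0\le y\le1$,

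$$
\int\frac{d(\eta_+-\eta_-)(u)}{1+yu}=\frac{2^{-J}J!\,(y/J)^J}{\prod_{i=1}^J(1+iy/J)}\asymp y^J. \tag{8}
$$

Put $\epsilon=ck^{-a}$ for a small constant $c$. On a fine cube $Q$, define

$$
w_\pm(x)=\int\{1+\epsilon u\phi_Q(x)\}^{-1}d\eta_\pm(u),
$$

and set $w_\pm=1$ elsewhere. Let $\psi_C=\phi_{C^+}-\xi_C\phi_{C^-}$, with $\xi_C$ chosen so that

$$
\int\psi_C\,(w_++w_-)\,dF=0. \tag{9}
$$

The coefficients $\xi_C$ are uniformly bounded by Assumption 3.

Under the prior indexed by $\sigma\in\{-1,1\}$, draw independent uniform signs $v_C$. Given these signs, draw $u_Q\sim\eta_{\sigma v_C}$ independently for $Q\subset C^+$. Set

$$
m=ch\sum_Cv_C\psi_C,\qquad \delta=\frac12\Big(1+\epsilon\sum_Qu_Q\phi_Q\Big).
$$

Derivatives of order $i$ of $m$ are $O(chl^{i/d})$. Those of $\delta-1/2$ and $1/\delta-2$ are $O(\epsilon k^{i/d})$. Since $H=2m+m(1/\delta-2)$ and $l\le k$, interpolation between integer orders gives

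$$
\|\delta-1/2\|_\alpha\lesssim c,\qquad \|H\|_\beta\lesssim ch(l^b+k^{b-a})\lesssim c.
$$

For small $c$, both priors are supported on the submodel of Step 1 and satisfy Assumption 4.

**Step 3: separation.** By (9), the prior mean of $\Delta$ given the signs is $\sigma\Delta_0$, where

$$
\Delta_0=ch\sum_C\int\phi_{C^+}(w_+-w_-)\,dF.
$$

We have $\int\phi_{C^+}\sum_{Q\subset C^+}\phi_Q^J\,dF\asymp1/l$. To see this, replace $F$ by Lebesgue measure and rescale $C^+$ to the unit cube. The resulting integral is positive for every subdivision and has a positive limit as the subdivision becomes finer. Thus (8) gives $\Delta_0\asymp ch\epsilon^J$.

Given the signs, the fine cubes contribute independently to $\Delta$, each with range $O(h\epsilon/k)$. Under either prior,

$$
E(\Delta-\sigma\Delta_0)^2\lesssim h^2\epsilon^2/k\le 1/n. \tag{10}
$$

**Step 4: distance between the mixtures.** First let the sample sizes be independent Poisson variables with means $2N$ and $2n$. The data in distinct coarse cubes are then independent under either mixture. For densities $p,q$, write

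$$
\mathsf H^2(p,q)=\int(\sqrt p-\sqrt q)^2,\qquad \mathsf T(p,q)=\frac12\int\frac{(p-q)^2}{p+q}.
$$

We have $\mathsf H^2/2\le\mathsf T\le\min(1,\mathsf H^2)$, and $\mathsf H^2$ is subadditive over products.

Fix a coarse cube. Let $p_\pm$ be the density of its primary data when $v_C=\pm1$. Let $q_\pm$ be the mixture density of its auxiliary data when the $u_Q$ have law $\eta_\pm$. The two joint densities are

$$
M_+=\tfrac12(p_+q_++p_-q_-),\qquad M_-=\tfrac12(p_+q_-+p_-q_+).
$$

Since $M_+\pm M_-=\frac12(p_+\pm p_-)(q_+\pm q_-)$,

$$
\mathsf T(M_+,M_-)=\mathsf T(p_+,p_-)\,\mathsf T(q_+,q_-). \tag{11}
$$

The squared Hellinger distance between Poisson processes is at most that between their intensities. Hence $\mathsf T(p_+,p_-)\lesssim\min(1,Nh^2/l)$.

In a fine cube, let $\mathcal L_u$ be the auxiliary likelihood ratio of $u_Q=u$ to $u_Q=0$. The intensity is affine in $u$, so $E_0(\mathcal L_u\mathcal L_{u'})=\exp(\lambda uu')$ for some $0\le\lambda\lesssim n\epsilon^2/k$. Both mixture likelihood ratios are at least $1/2$, because of the atom at zero. The squared Hellinger distance between the two mixtures in this cube is therefore at most

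$$
E_0\Big\{\int\mathcal L_u\,d(\eta_+-\eta_-)\Big\}^2=\sum_{i\ge J}\frac{\lambda^i}{i!}\Big\{\int u^i\,d(\eta_+-\eta_-)\Big\}^2\lesssim(n\epsilon^2/k)^J.
$$

The last step uses $n\epsilon^2/k\le1$. It follows that $\mathsf T(q_+,q_-)\lesssim(k/l)(n\epsilon^2/k)^J$. Summing (11) over coarse cubes and using (5), the squared Hellinger distance between the full mixtures is $O(c^{2J})$.

The Poisson counts have the same law under both priors, and with probability at least $1/4$ they are at least $N$ and $n$. The total variation distance for the fixed sample sizes is thus at most four times that for the Poisson experiment. Fix $c$ so that the former is at most $1/2$.

With $\sigma$ uniform, every estimator then has root mean squared error at least $\Delta_0/2$ for $\sigma\Delta_0$. By (10) and the triangle inequality, $\Delta_0\lesssim\mathcal R(N,n)+n^{-1/2}$. Together with (7), this proves the lemma. ∎

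### Proof of Theorem 1

Apply Lemma 1 with the following choices.

- For $r_{1,L}$, take $J=L$, $l=k=K_{1,L}$ and $h=k^{-b}$. The left side of (5) is at most $Nn^Lk^{-L-2s_L}=1$.
- For $r_{2,L}$, take $J=L+1$, $k=K_{2,L}$, $l=k^{1-a/b}$ and $h=k^{a-b}$. The left side is at most $Nn^{L+1}k^{-(L+1-a/b+2s_L)}=1$.
- For $r_{3,L}$, make the same choices with $k=K_{3,L}$. The left side is at most $n^{L+1}k^{-L-2(L+1)a}=1$.

In each case $hk^{-Ja}=k^{-s_L}$. Every $K_{j,L}$ is at least $n^{1/(1+2a+2b)}$, so $r_{j,L}\le1/n$ once $L\ge(1+2a+2b)/a$. These terms are covered by (7). Only a bounded number of values of $L$ remain, so the constants can be chosen uniformly. ∎

### Proof of Lemma 2

Let $p$ be the geometric mean of $p_1,\ldots,p_L$, so that $1\le p\le k$. In each part, call the two entries of the minimum $s$ and $v$.

(a) Here $s\le p^{-s_L}$ and $v^2=p^L/(Nn^L)$. The bound on $s$ decreases in $p$, while $v$ increases. Both equal $r_{1,L}$ at $p=K_{1,L}$.

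(b) If $l\ge p$, put $\tilde p=(lp^L)^{1/(L+1)}$, so that $\tilde p\le l\le k$. Then

$$
s=l^{a-b}k^{-a}\tilde p^{-(L+1)a}\le\tilde p^{-s_{L+1}},\qquad v^2=\tilde p^{L+1}/(Nn^{L+1}).
$$

As in (a), $\min(s,v)\le r_{1,L+1}$.

If $l<p$, then $p^{1-a/b}\le l<p$. We can therefore write $p=xy$ and $l=xy^{1-a/b}$ with $x,y\ge1$. This gives $s\le x^{-s_{L+1}}y^{-s_L}$. Suppose $s>r$, and let

$$
\chi=\max\Big\{\frac{L+1}{s_{L+1}},\ \frac{L+1-a/b}{s_L}\Big\}.
$$

Then

$$
lp^L=x^{L+1}y^{L+1-a/b}\le(x^{s_{L+1}}y^{s_L})^\chi\le r^{-\chi}.
$$

The inequalities $r\ge r_{1,L+1}$ and $r\ge r_{2,L}$ imply $r^{-\chi-2}\le Nn^{L+1}$. Hence $v\le r$.

(c) The function $\log e_h$ is decreasing and concave in the logarithm of its argument, so $s\le h\,e_h(p)^{L+1}$. Consequently,

$$
s\le p^{-s_L},\qquad sv^L\le p^{L^2/2-(L+1)b}(n')^{-L(L+1)/2}. \tag{12}
$$

Suppose $b\le L^2/(2L+2)$, and let $K=(n')^{(L+1)/\{L+2(L+1)a\}}$. If $p\ge K$, then $s\le K^{-s_L}$. If $p\le K$, then (12) gives $sv^L\le K^{-(L+1)s_L}$. In both cases $\min(s,v)\le K^{-s_L}\le(n')^{-\gamma_\infty}$.

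Suppose instead that $b>L^2/(2L+2)$, and let $K=(n')^{(L+1)/\{L+2(L+1)b\}}$. If $p\le K$, then $v\le hK^{-(L+1)b}$. If $p\ge K$, then (12) gives $sv^L\le K^{-(L+1)^2b}$. Thus

$$
\min(s,v)\le\max(1,h)\,(n')^{-(L+1)^2b/\{L+2(L+1)b\}}.
$$

In this case $(L+1)^2b/\{L+2(L+1)b\}>L/2$. It exceeds $1$ for $L\ge2$, and for $L=1$ it exceeds $1/2$ by an amount depending only on $b$. This gives the required $\zeta$. ∎

### Proof of Theorem 2

#### Preliminaries

We clip the final estimate to $[-B,B]$. We may therefore assume that $n$ is large and ignore events of probability $O(1/n+1/N)$. Put $\Lambda=\log n$.

*Folds.* Use Poisson numbers of records, with means $N/2$ and $n/2$. These numbers exceed the available sizes with probability $O(1/N+1/n)$. Assign the records at random to a sufficiently large fixed number of folds. The folds are independent Poisson processes. Within one product, each estimated factor uses its own folds. Different products may reuse folds, because we add their errors by the triangle inequality. The randomization can be removed by averaging.

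*Histograms.* Resolutions are powers of two. Let $\mathcal Q_k$ be the partition of $[0,1]^d$ into $k$ boxes obtained by halving the coordinates in turn. Its cells have $F$-measure of order $1/k$ and diameter $O(k^{-1/d})$. Let $m_k$ and $\delta_k$ be the cellwise $F$-averages of $m$ and $\delta$, and put

$$
m_k'=m_k-m_{k/2},\qquad \delta_k'=\delta_k-\delta_{k/2}.
$$

By (2), a fold of expected size $n_0$ gives the unbiased estimator

$$
\hat\delta_k(x)=\frac1{n_0F(Q)}\sum_iD_i^*1(X_i\in Q),\qquad x\in Q\in\mathcal Q_k.
$$

Its variance is $O(k/n)$, and its values in distinct cells are independent. Define $\hat m_k$ analogously, with variance $O(k/N)$. Taking differences gives $\hat\delta_k'$ and $\hat m_k'$.

*Pilots.* One fold of each sample is reserved for pilot estimates. All moments below are conditional on these folds. Let $\bar\delta$ be the pilot histogram at a resolution of order $n^{1/2}$, clipped to $[\kappa,1]$. By Bernstein's inequality, there is a constant $0<c_0\le\min(\alpha,1)/d$ such that $\|\bar\delta-\delta\|_\infty\le n^{-c_0}$ with probability $1-O(1/n)$. We work on this event, and fix an integer $M$ with $c_0M\ge b/a\ge1$.

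*Variances.* For a random function $\hat g$ on a given region $A$, define

$$
S(\hat g)=\sup_{x\in A}E\hat g(x)^2,\qquad \nu(\hat g)=\sup_{x\in A}\int_A|\operatorname{cov}\{\hat g(x),\hat g(y)\}|\,dF(y).
$$

For a bounded deterministic weight $w$, the variance of $\int_Aw\hat g\,dF$ is $O\{\nu(\hat g)\}$. The auxiliary histograms and their increments have $\nu\lesssim1/n$. The primary ones have $\nu\lesssim1/N$.

Let $\hat g_1,\hat g_2$ be independent, with means $g_i$ and covariance functions $C_i$. Their product has covariance function

$$
C_1(x,y)E\{\hat g_2(x)\hat g_2(y)\}+g_1(x)g_1(y)C_2(x,y).
$$

Therefore

$$
\nu(\hat g_1\hat g_2)\le\nu(\hat g_1)S(\hat g_2)+\Big(\sup_Ag_1^2\Big)\nu(\hat g_2). \tag{13}
$$

*Selection rule.* Suppose a term has absolute value $O(s)$ and an unbiased estimator with standard deviation $O(v)$, where $s$ and $v$ are known. We use the estimator if $v<s$, and zero otherwise. The root mean squared error is $O\{\min(s,v)\}$. We repeatedly use $\min(s,v_1+v_2)\le\min(s,v_1)+\min(s,v_2)$.

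#### Cases (i) and (ii)

**Step 1: the coarse part.** Let $k_{\min}\in[n,2n)$ be a power of two, and put

$$
\theta_k=\int\frac{m_k}{\delta_k}\,dF,\qquad u=\delta_{k_{\min}}-\bar\delta.
$$

Since $|u|\lesssim n^{-c_0}$,

$$
\theta_{k_{\min}}=\sum_{i=0}^M\int m_{k_{\min}}(-u)^i\,\bar\delta^{-i-1}\,dF+O(1/n).
$$

Estimate each copy of $u$ by an independent copy of $\hat u=\hat\delta_{k_{\min}}-\bar\delta$. These have $S(\hat u)\lesssim1$ and $\nu(\hat u)\lesssim1/n$. By (13), we estimate $\theta_{k_{\min}}$ with error $O(N^{-1/2}+n^{-1/2})$.

The ratio $m_k/\delta_k$ is a weighted cell average of $H$, so $|\theta_k-\Delta|\lesssim k^{-\min(\beta,1)/d}$. If $d\le2$ and $\beta\ge1$, this completes the proof. Henceforth assume $\beta\le1$.

**Step 2: expansion of the remainder.** Pointwise,

$$
|\delta_k-\delta|+|\delta_k'|\lesssim k^{-a},\qquad |m_k-H\delta_k|+|m_k'-H\delta_k'|\lesssim k^{-b}. \tag{14}
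$$

Choose a power of two $k_{\max}\ge k_{\min}$ of order $n^{1/b}$. Then $|\theta_{k_{\max}}-\Delta|\lesssim1/n$. It remains to estimate the $O(\Lambda)$ increments $\theta_k-\theta_{k/2}$ with $k_{\min}<k\le k_{\max}$.

The function $W_k=m_k'\delta_{k/2}-m_{k/2}\delta_k'$ integrates to zero on each cell of $\mathcal Q_{k/2}$. Hence

$$
\theta_k-\theta_{k/2}=\int\frac{W_k}{\delta_k\delta_{k/2}}\,dF=-\int\frac{W_k\delta_k'}{\delta_k\delta_{k/2}^2}\,dF. \tag{15}
$$

Let $k^\circ$ be the smallest power of two that is at least $\max(k_{\min},k^{1-a/b}/2)$. It is nondecreasing in $k$ and satisfies $k^\circ\le k/2$ and $(k^\circ)^{-b}\le2k^{a-b}$. Decompose $W_k=\sum_{k^\circ\le l\le k/2}W_{k,l}$, where

$$
W_{k,k^\circ}=m_k'\delta_{k^\circ}-m_{k^\circ}\delta_k',\qquad W_{k,l}=m_k'\delta_l'-m_l'\delta_k'\quad(l>k^\circ).
$$

When we substitute the second bound of (14), the terms containing $H$ cancel. This gives

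$$
|W_{k,k^\circ}|\lesssim k^{-b}+(k^\circ)^{-b}k^{-a},\qquad |W_{k,l}|\lesssim k^{-b}l^{-a}+l^{-b}k^{-a}\quad(l>k^\circ).
$$

Thus $|W_{k,l}|\lesssim t_{k,l}\lesssim k^{-b}$, where $t_{k,k^\circ}=k^{-b}$ and $t_{k,l}=l^{-b}k^{-a}$ for $l>k^\circ$.

Expand $1/(\delta_k\delta_{k/2}^2)$ to order $M$ about $(\bar\delta,\bar\delta)$. Substitute $\delta_k-\bar\delta=u+\sum_{k_{\min}<p\le k}\delta_p'$ and the analogous formula for $\delta_{k/2}$. Up to $O(1/n)$, (15) becomes a sum of $\Lambda^{O(1)}$ terms

$$
\int w\,u^i\,W_{k,l}\prod_{j=1}^L\delta_{p_j}'\,dF,\qquad 0\le i\le M,\quad 1\le L\le M+1,\quad k_{\min}<p_j\le k, \tag{16}
$$

with known bounded weights $w$. For each such term,

$$
\min\Big\{t_{k,l}\prod_jp_j^{-a},\ \Big(\frac l{Nn}\prod_j\frac{p_j}n\Big)^{1/2}\Big\}\lesssim r. \tag{17}
$$

If $l=k_{\min}$, this is Lemma 2(a). Otherwise $t_{k,l}\asymp l^{-b}k^{-a}$, and it is Lemma 2(b) applied with $2l$.

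**Step 3: regions and a variance bound.** Fix $k$, and put

$$
h_*=\Lambda\max\{k^{a-b},(k^\circ/N)^{1/2}\}.
$$

If $h_*\ge1$, call the whole cube the low region. Otherwise let $\bar m$ be the pilot histogram at resolution $k^\circ$. In each cell, Bernstein's inequality gives $|\bar m-m_{k^\circ}|\le h_*/20$ outside an event of probability $2e^{-c\Lambda^2}$. We may assume that this holds for all cells and all such $k$.

The low region is then $\{|\bar m|\le h_*\}$. The high regions are $\{h<|\bar m|\le2h\}$ for $h=h_*,2h_*,4h_*,\ldots$. Only $O(\Lambda)$ of them are nonempty, and these have $h\lesssim1$. By (14), $|H|\lesssim h_*$ on the low region and $|H|\asymp h$ on a high region. We split each integral (16) over these regions, writing $h=h_*$ on the low region.

On any region, the averages and increments of $m$ appearing in $W_{k,l}$ are $O(h)$. Estimate its four factors from separate folds. Apply (13) to each of its two products, taking the factor at resolution $k$ first. Since $l\ge n$, we obtain

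$$
\nu(\hat W_{k,l})\lesssim(h^2+l/N)/n.
$$

Let $\hat P$ be independent of $\hat W_{k,l}$, and suppose $\hat P(x)$ uses only records in the cell of $\mathcal Q_{k_{\min}}$ containing $x$. All products in Steps 4–6 have this property. Then $\nu(\hat P)\lesssim S(\hat P)/n$. Since $|W_{k,l}|\lesssim h$, another application of (13) gives

$$
\operatorname{var}\Big(\int_Aw\hat W_{k,l}\hat P\,dF\Big)\lesssim\frac{h^2+l/N}{n}\,S(\hat P). \tag{18}
$$

**Step 4: the low region.** Estimate every remaining factor of (16) by its histogram estimator. Then $S(\hat P)\lesssim\prod_j(p_j/n)$, and (18) is at most a constant times

$$
\Lambda^2\Big(\frac{k^{2(a-b)}}n+\frac l{Nn}\Big)\prod_j\frac{p_j}n.
$$

The term itself has size $O(t_{k,l}\prod_jp_j^{-a})$. Use (17) for the second variance component. For the first, use Lemma 2(c) with amplitude $h'=k^{a-b}$, noting that $h'e_{h'}(k)=k^{-b}$ and $e_{h'}(p_j)=p_j^{-a}$. The selection rule has error $O\{\Lambda(r+n^{-\gamma})\}$.

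**Step 5: estimating $1/H$ on a high region.** Let $q_0\ge k_{\min}$ be the smallest power of two with $q_0^{-b}\le c_1h$, where $c_1$ is a small constant. For large $n$, we have $q_0\le k^\circ$. For $q_0\le q\le k^\circ$, (14) gives $|m_q-m_{k^\circ}|\lesssim hn^{-a}+c_1h$. Hence $|m_q-\bar m|\le|\bar m|/4$ if $c_1$ is small enough.

Split one primary fold at random into $M_1=\lceil\log_4k_{\max}\rceil\asymp\Lambda$ subfolds, with histograms $\hat m_q^{(j)}$. Define

$$
\hat g_q=\frac1{\bar m}\sum_{i=0}^{M_1-1}\prod_{j=1}^i\Big(1-\frac{\hat m_q^{(j)}}{\bar m}\Big).
$$

Each factor has mean at most $1/4$ in absolute value and variance $O\{\Lambda k^\circ/(Nh^2)\}=O(1/\Lambda)$. Its second moment is therefore at most $1/4$ for large $n$. Independence and the triangle inequality give $S(\hat g_q)\le4/h^2$. Also,

$$
E\hat g_q=\frac{1-(1-m_q/\bar m)^{M_1}}{m_q}=\frac{1+O(1/k_{\max})}{m_q}.
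$$

Put $\hat G_q=\hat\delta_q\hat g_q$ and $G_q=E\hat G_q$. By (14),

$$
|G_q-1/H|\lesssim q^{-b}/h^2,\qquad S(\hat G_q)\lesssim q/(nh^2). \tag{19}
$$

**Step 6: splitting the first-stage increments.** On the same high region, put $\vartheta=k^\circ/(Nh^2)\le1$. Consider a factor $\delta_p'$ in (16).

If $p^{a-b}>c_1h/2$, leave the factor unchanged. It has size $O(p^{-a})$, with $p^{-a}\asymp e_h(p)$, and its estimator has $S\lesssim p/n$.

Otherwise $q_0\le p^\circ\le\min(p,k^\circ)$, and we use the exact identity

$$
\delta_p'=m_p'G_{q_0}+\sum_{q_0<q\le p^\circ}m_p'(G_q-G_{q/2})+(\delta_p'-m_p'G_{p^\circ}). \tag{20}
$$

Each piece has an unbiased estimator formed from independent folds. In this case (14) gives $|m_p'|\lesssim hp^{-a}$. With (19), it follows that

$$
S(\hat m_p'\hat G_q)\lesssim\Big(h^2p^{-2a}+\frac pN\Big)\frac q{nh^2}\le p^{-2a}\frac qn+\vartheta\frac pn.
$$

By (14) and (19), the pieces of (20) satisfy the following bounds.

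- The last piece has size $O(p^{-b}/h)=O\{e_h(p)\}$, and its estimator has $S\lesssim p/n$.
- The middle piece indexed by $q$ has size $O(p^{-a}q^{-b}/h)$. This is $O[\min\{p^{-a},e_h(q)\}]$, because $q\le p$ and $q^{-b}\le h$.
- The first piece has size $O(p^{-a})$. If $q_0>k_{\min}$, then $q_0^{-b}\asymp h$, so its size is also $O\{e_h(q_0)\}$. If $q_0=k_{\min}$, its estimator has $S\lesssim n^{-2a}+\vartheta p/n$.

Thus every piece, and every unchanged factor, has size $O(p^{-a})$ and is of one of two kinds:

1. For some $q\le p$, its size is $O\{e_h(q)\}$ and its estimator has $S\lesssim q/n+\vartheta p/n$.
2. Its estimator has $S\lesssim n^{-2a}+\vartheta p/n$.

Substituting (20) into (16) produces $\Lambda^{O(1)}$ products. Consider one with $L'$ factors of the first kind, at resolutions $q_1,\ldots,q_{L'}$. Since $h\,e_h(k)=k^{-b}$ on a high region, its size is at most a constant times

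$$
\min\Big\{t_{k,l}\prod_{j=1}^Lp_j^{-a},\ \ h\,e_h(k)\prod_{j=1}^{L'}e_h(q_j)\Big\}.
$$

In the second-moment bounds for both kinds, each summand is at most $p/n$. Hence $S(\hat P)\lesssim\prod_j(p_j/n)$, and expanding the product also gives

$$
S(\hat P)\lesssim n^{-2a(L-L')}\prod_{j=1}^{L'}\frac{q_j}n+\vartheta\prod_{j=1}^L\frac{p_j}n.
$$

Because $h^2\vartheta\le l/N$, the variance in (18) is at most a constant times

$$
\frac l{Nn}\prod_{j=1}^L\frac{p_j}n+\frac{h^2}n\,n^{-2a(L-L')}\prod_{j=1}^{L'}\frac{q_j}n.
$$

Use (17) for the first component. If $L'\ge1$, use Lemma 2(c) for the second. If $L'=0$, the second is $O(n^{-1-2a})$. The selection rule therefore has error $O(r+n^{-\gamma}+n^{-1/2-a})$.

**Step 7: summation.** There are $\Lambda^{O(1)}$ terms in total, and $n^{-\gamma}\le r+n^{-1/2-\zeta}$. The total error is at most a constant times

$$
N^{-1/2}+n^{-1/2}+\Lambda^C(r+n^{-1/2-\zeta}+n^{-1/2-a}).
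$$

The last two powers of $n$ absorb the logarithmic factor. This proves cases (i) and (ii).

#### Case (iii)

Here $0<\alpha\le\beta$ and $d$ are arbitrary.

**Step 1: a reference pair.** The function $m$ is Hölder of order $\min(\alpha,1)$. If $\rho_0$ is large enough, a primary histogram $\bar m$ satisfies $\|\bar m-m\|_\infty\le n^{-1-b/a}$ with probability $1-O(1/n)$.

Fix a countable set of pairs satisfying Assumption 4 that is dense, in supremum norm, among all such pairs. Let $(H_0,\delta_0)$ be its first member with

$$
\|H_0\delta_0-\bar m\|_\infty\le2n^{-1-b/a},\qquad \|\delta_0-\bar\delta\|_\infty\le2n^{-c_0}.
$$

Such a member exists on the pilot events. Put $u=\delta/\delta_0-1$. Then $\|u\|_\alpha\lesssim1$, $\|u\|_\infty\lesssim n^{-c_0}$, and

$$
H=\frac{H_0}{1+u}+O(n^{-1-b/a}),\qquad \Delta=\sum_{j=0}^M\int H_0(-u)^j\,dF+O(1/n). \tag{21}
$$

The term $j=0$ is known. By (2), the term $j=1$ has an unbiased estimator with variance $O(1/n)$. For the terms $j\ge2$, discard the set $\{|H_0|\le1/n\}$. Divide the rest into $O(\Lambda)$ sets $A_h=\{h<|H_0|\le2h\}$, with $h=1/n,2/n,4/n,\ldots$ and $h\lesssim1$.

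**Step 2: local approximation.** On $A_h$, let $V$ be the linear span of the functions $T/H_0^i$, where $0\le i\le M$ and $T$ is a polynomial of degree at most $M\lceil\beta\rceil$. This space is known and has bounded dimension. Now take $k_{\max}$ to be a power of two of order $n^{1/a}$. We claim that, for $k\le k_{\max}$ and $Q\in\mathcal Q_k$,

$$
\inf_{v\in V}\ \sup_{Q\cap A_h}|u-v|\lesssim e_h(k). \tag{22}
$$

A Taylor polynomial of $u$ gives the bound $k^{-a}$. For the bound $k^{-b}/h$, we may assume $k^{-b}\le h$. Let $T$ be a Taylor polynomial of $H_0-H$ on $Q$. Since $k^{-b}/h\gtrsim n^{-b/a}$, (21) gives

$$
z:=\frac u{1+u}=\frac{H_0-H}{H_0}+O(n^{-b/a})=\frac T{H_0}+O(k^{-b}/h).
$$

Also, $u=\sum_{i=1}^Mz^i+O(n^{-b/a})$ by the choice of $M$. Taking $v=\sum_{i=1}^M(T/H_0)^i$ proves (22).

**Step 3: a subset on which projections are stable.** The set $A_h$ may be irregular, so we treat it in parts. Let $A\subset A_h$ be a known set with $\mu=F(A)\ge1/n$, and let $F_A$ be $F$ conditioned on $A$. Let $\Pi_k$ be the orthogonal projection in $L^2(F_A)$ onto functions that belong to $V$ on each cell of $\mathcal Q_k$. Write $\Pi_k(x,y)$ for its kernel and $Q_k(x)$ for the cell containing $x$.

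On each cell, $\Pi_k(x,x)$ has $F_A$-integral at most $\dim V$. Therefore

$$
\int\sum_{k\le k_{\max}}\Pi_k(x,x)\big[k^{-1}+F_A\{Q_k(x)\}\big]\,dF_A(x)\lesssim\Lambda.
$$

By Markov's inequality, there is a known set $A'\subset A$ with $F_A(A')\ge1/2$ on which, for every $k\le k_{\max}$,

$$
\Pi_k(x,x)\lesssim\Lambda k,\qquad \Pi_k(x,x)F_A\{Q_k(x)\}\lesssim\Lambda. \tag{23}
$$

We estimate the integrals over $A'$ and repeat the construction with $A\setminus A'$. Starting from $A_h$, after $O(\Lambda)$ repetitions the remaining mass is below $1/n$ and can be discarded.

**Step 4: estimation on $A'$.** Bounds in this step omit fixed powers of $\Lambda$. By Cauchy–Schwarz and (23), $|\Pi_kg(x)|\lesssim\sup_{Q_k(x)\cap A}|g|$ for $x\in A'$. Put $u_k'=\Pi_ku-\Pi_{k/2}u$, with $\Pi_{1/2}=0$. Then (22) gives, almost everywhere on $A'$,

$$
|u_k'|\lesssim\min\{n^{-c_0},e_h(k)\},\qquad \Big|u-\sum_{k\le k_{\max}}u_k'\Big|\lesssim1/n.
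$$

Let $n'=\mu n\ge1$. A fold of expected size $n_0$ estimates $\Pi_ku(x)$ without bias by

$$
\frac1{\mu n_0}\sum_i\frac{D_i^*1(X_i\in A)\Pi_k(x,X_i)}{\delta_0(X_i)}-(\Pi_k1)(x).
$$

Its variance is $O\{\Pi_k(x,x)/n'\}$, and its values in distinct cells are independent. By (23), on $A'$ this variance is both $O(k/n')$ and $O(1/[n'F_A\{Q_k(x)\}])$. The second bound shows that $\nu\lesssim1/n'$, where $\nu$ is now computed on $A'$ with respect to $F_A$. Using two folds gives an estimator of $u_k'$ with variance $O(k/n')$ and $\nu\lesssim1/n'$.

Up to $O(1/n)$, each integral over $A'$ with $j=L+1\ge2$ in (21) is a sum of $\Lambda^{O(1)}$ terms

$$
\pm\mu\int_{A'}H_0\prod_{i=0}^Lu_{k_i}'\,dF_A,\qquad k_0\ge k_1\ge\cdots\ge k_L.
$$

Such a term has size $O\{\mu h\prod_ie_h(k_i)\}$. Estimate its factors independently, and write each estimator as its mean plus a centered part. The variance is a sum over the nonempty sets $I\subset\{0,\ldots,L\}$ of centered factors. Use the bound on $\nu$ for the first index in $I$, the pointwise variance bound for the other indices in $I$, and the bound $n^{-c_0}$ for the means. The component indexed by $I$ is at most a constant times

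$$
\frac{\mu^2h^2}{n'}\,n^{-2c_0(L+1-|I|)}\prod_{i\in I,\ i\ne\min I}\frac{k_i}{n'}.
$$

If $|I|=1$, this is $O(n^{-1-2c_0})$. If $|I|\ge2$, apply Lemma 2(c) to the resolutions indexed by $I$. The smaller of the size bound and the square root of this component is $O\{\mu(n')^{-\gamma}\}$. This is $O(n^{-\gamma})$, because $\gamma\le1$.

Apply the selection rule, sum over all terms and sets, and restore the logarithmic factors. The total error is at most a constant times

$$
n^{-1/2}+\Lambda^C(n^{-\gamma}+n^{-1/2-c_0})\lesssim n^{-1/2}+\Lambda^Cn^{-\gamma_\infty}.
$$

This proves case (iii). ∎

### Proof of Corollary 1

The $L$th expression in (4) exceeds $1/2$ exactly when $b+(L-1)a>L/(2L+2)$. It is below $1/2$ exactly when this inequality is strictly reversed. The expressions tend to infinity with $L$, so their minimum is attained. Thus $\gamma_\infty-1/2$ has the same sign as $b-b_*(a)$. All three parts now follow from Theorem 1 and case (iii) of Theorem 2.

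To verify (6), note that the expression maximized in $b_*(a)$ changes by $1/\{2(L+1)(L+2)\}-a$ from $L$ to $L+1$. These changes strictly decrease with $L$. Hence each $L$ is the unique maximizer on a nonempty interval of values of $a$, and $L$ and $L+1$ tie at $a_L$ with value $b_L$. ∎

### Proof of Coroll 2

(a) For $N=n^\rho$, the exponents of $1/n$ in $r_{1,L}$ and $r_{2,L}$ are

$$
\frac{(\rho+L)s_L}{L+2s_L}\qquad\text{and}\qquad\frac{(\rho+L+1)s_L}{L+1-a/b+2s_L}. \tag{24}
$$

They tend to infinity with $L$. All exceed $1/2$ if $\rho>\rho_*$, and at least one is below $1/2$ if $\rho<\rho_*$. Since $\gamma_\infty>1/2$, the two claims about the risk follow from Theorems 1 and 2.

The term $L=1$ gives $\rho_*\ge1/\{2(a+b)\}$. If $a+b\ge1/2$, then $2s_L\ge1$ for all $L$, and so $\rho_*\le1$. This proves the last claim of (a).

(b) The $(L+1)$th inequality in $b>b_*(a)$ says that $2s_L>(L+1)/(L+2)$. Hence

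$$
1+\frac L{2s_L}-L<1+\frac L{L+1},\qquad \frac{L+1-a/b}{2s_L}-L<2.
$$

The maximum defining $\rho_*$ is attained, so $\rho_*<2$.

Now take $a=a_L$ and let $b$ decrease to $b_L$. Then $2s_L\to(L+1)/(L+2)$, so the lower limit of $\rho_*$ is at least $1+L/(L+1)$. Letting $L\to\infty$ shows that the supremum is $2$.

(c) Since $r$ is nonincreasing in $N$, it suffices to consider $N=n^2$. The root-$n$ statement follows from (a) and (b). It remains to show that both expressions in (24) are at least $\gamma_0$ when $\rho=2$.

By (4), $(L+1)s_L\ge\gamma_0L$. Adding $s_L\ge2\gamma_0s_L$ proves the claim for the first expression.

For the second, the $(L+1)$th term of (4) gives

$$
(L+2)s_L-\gamma_0(L+1)\ge-(1-2\gamma_0)(L+2)a.
$$

Therefore

$$
(L+3)s_L-\gamma_0(L+1-a/b+2s_L)\ge(1-2\gamma_0)(b-2a)+\gamma_0a/b. \tag{25}
$$

If $\gamma_0=1/2$, the right side is positive. Otherwise $b<b_*(a)<1/2$. In that case, for every $L$,

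$$
(L+1)s_L-b\{L+2(L+1)a\}=b+(L+1)a(L-2b)>0,
$$

so $\gamma_0\ge b$. Since $b\ge a$, the right side of (25) is at least $-a+a=0$. Hence $r\le n^{-\gamma_0}$, and Theorem 2 completes the proof. ∎
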